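# Global Optimization for Nonconvex Robust Synchronization of Rotations on Expanding Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation is a standard formulation of robust synchronization of rotations. It is nonsmooth and nonconvex, and existing guarantees for solving it restrict the data or the initial point. We show that expansion of the measurement graph can replace both restrictions. Fix the dimension and an accuracy $\varepsilon$, and suppose that the nontrivial normalized eigenvalues of the graph have modulus at most a small constant times $\varepsilon^2$. This holds with high probability for Erdős–Rényi graphs of average degree at least $2\log n$. Then, for *every* set of measurements, a randomized trust-region method finds a point of cost at most $(1+\varepsilon)\,\mathrm{OPT}+\eta$. Its number of arithmetic operations is nearly linear in the number of measurements and polylogarithmic in $1/\eta$. If the objective is sharp in the normalized $\ell_1$ distance with constant at least $2\varepsilon$, the method converges linearly to the global minimizer, up to the tolerance $\eta$, from *any* initial point. The latter result extends, under stronger expansion, to all Lipschitz pairwise losses. The constant in the running time is exponential in a power of $1/\varepsilon$. We prove NP-hardness results showing that some expansion and a superpolynomial constant are both needed.

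## 1. Introduction

Orientations must be estimated from pairwise comparisons in structure from motion, sensor network localization and cryo-electron microscopy. In all of these, some comparisons are grossly wrong. The unknowns are rotations
$$X_1^\star,\dots,X_n^\star\in \mathrm{SO}(d)=\{Q\in\mathbb R^{d\times d}:Q^TQ=I,\ \det Q=1\}.$$
Each edge $e=(i,j)$ of a graph carries a measurement $Y_e\in\mathrm{SO}(d)$, which may or may not be close to $X_i^{\star T}X_j^\star$.

Liu, Deng, Li, Chen and So [14] proposed to minimize the sum of unsquared residuals directly over $\mathrm{SO}(d)^n$. They consider the Erdős–Rényi graph $\mathcal G(n,q)$ with $q\gtrsim\sqrt{\log n/n}$, inlier probability $p>2/(2+\sqrt2)$, and uniformly distributed outliers. They show that the objective is sharp, and that a manifold subgradient method converges linearly when started near the truth. This leaves a basic question. *Can the formulation be solved globally on such graphs with no model for the data? In particular, is sharpness alone enough?*

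Other approaches also restrict the data. The semidefinite relaxation of [20] is exact for uniform outliers when $p$ exceeds a constant. The analysis in [15] connects spectral initialization to the subgradient method for uniform outliers when $p^7q^2=\Omega(\log n/n)$. Cycle-edge message passing [13] and depth descent [16] tolerate a limited amount of adversarial corruption, but they do not minimize this objective. The spectral guarantee of [4] holds for all data, but its bound on the unsquared cost scales like the square root of the optimum. The general theory of subgradient methods for sharp weakly convex functions [6] is local.

The closest work in technique concerns finite alphabets. Pairwise problems over a fixed alphabet have additive approximation schemes on dense graphs [3] and on graphs with few large eigenvalues [5, 8], even in nearly linear time [2]. Some have multiplicative schemes on dense graphs [11]. Discretizing $\mathrm{SO}(d)$ and applying an additive scheme leaves a constant error, whereas the optimum can be arbitrarily small. A finer discretization increases both the running time and the required expansion.

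**Our main results.** On expanding graphs, we solve the nonconvex trust-region problem over an $\ell_1$ ball of *any* radius $s$ to accuracy $\varepsilon s$, for all data (Theorem 1 and Lemma 3). This gives global linear convergence under $\ell_1$ sharpness (Theorem 2) and a multiplicative approximation scheme without sharpness (Theorem 3). To our knowledge, both are the first guarantees of their kind for this problem. Theorem 4 treats general Lipschitz losses. Proposition 1 gives a recovery guarantee with an optimal corruption threshold, and Proposition 2 gives lower bounds.

## 2. Problem Formulation and Algorithm

The graph is connected and has $n$ vertices and $m$ edges. Parallel edges are allowed, but loops are not. The edge weights $w_e>0$ sum to one, so $w_e=1/m$ in the unweighted case. We study
$$\underset{X\in \mathrm{SO}(d)^n}{\text{minimize}}\quad f(X):=\sum_{e=(i,j)}w_e\,\|X_i^TX_j-Y_e\|_F. \tag{1}$$

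Let $w_{ij}$ be half the total weight of the edges joining $i$ and $j$. Put $\mu_i=\sum_jw_{ij}$, so that $\sum_i\mu_i=1$. The normalized adjacency matrix $A_{ij}=w_{ij}/\sqrt{\mu_i\mu_j}$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$. Its *threshold rank* is
$$\operatorname{rank}_\lambda(A):=\#\{t:|\lambda_t|>\lambda\}.$$
For $\mathcal G(n,q)$ with $q\ge2\log n/n$, with probability $1-o(1)$ the graph is connected and $\max_{t\ge2}|\lambda_t|=O(1/\sqrt{nq})$ [9]. In that case $\operatorname{rank}_\lambda(A)=1$ for each fixed $\lambda\in(0,1)$ and all large $n$.

We use the distances
$$D(X,X')=\sum_i\mu_i\|X_i-X_i'\|_F,\qquad \operatorname{dist}(X,X')=\min_{Q\in\mathrm{SO}(d)}D(X,QX').$$
Both $f$ and $D$ are at most $2\sqrt d$, and $f(QX)=f(X)$. We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for the operator norm. Cost is counted in real arithmetic operations. A Gaussian sample costs one operation, and an $N\times N$ singular value decomposition costs $O(N^3)$.

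---
**Algorithm 1** Global Trust-Region Method

1. **Input:** any $X^0\in\mathrm{SO}(d)^n$, parameters $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$, and an integer $1\le R\le n$.
2. **for** $k=0,1,\dots$ **do**
3. &emsp;For $s=\eta,2\eta,4\eta,\dots$, up to the first value that is at least $2\sqrt d$, run Algorithm 2 independently $\lceil\log_2(1/\eta)\rceil$ times with center $X^k$ and radius $s$.
4. &emsp;Let $X^{k+1}$ have the smallest cost among these outputs and $X^k$.
5. **end for**

---
**Algorithm 2** Trust-Region Solver (specified in full in Section 4.3)

1. **Input:** a center $\hat X$ and a radius $s$.
2. Around each $\hat X_i$, place candidates whose spacing grows with their distance from $\hat X_i$.
3. Keep all single-vertex costs. Keep pairwise interactions only between candidates near their centers.
4. Replace the interaction matrix by a low-rank approximation.
5. Minimize this model over product distributions whose expected distance from $\hat X$ is at most $2s$.
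6. **Output:** the point obtained by the method of conditional expectations.

---

## 3. Main Results

The first theorem compares each iterate with every feasible point.

**Theorem 1 (global descent).** *Suppose that*
$$\operatorname{rank}_{(\varepsilon/200)^2}(A)\le R. \tag{2}$$
*For arbitrary measurements and any $X^k$, with probability at least $1-\eta$,*
$$f(X^{k+1})\le f(X)+\varepsilon\operatorname{dist}(X,X^k)+\eta,\qquad\forall X\in\mathrm{SO}(d)^n. \tag{3}$$
*One iteration takes $C\,m\operatorname{polylog}(n/\eta)$ operations, where $C=\exp\big(R\log^2(2R)\,(2/\varepsilon)^{c_d}\big)$ and $c_d$ depends only on $d$.*

**Remark 1.** Condition (2) involves neither the data nor $d$. For fixed $\varepsilon$, it holds with $R=1$ on the Erdős–Rényi graphs above. It also holds with bounded $R$ on every unweighted simple graph of minimum degree at least $cn$, because $\operatorname{rank}_\lambda(A)\le\operatorname{tr}(A^2)/\lambda^2\le1/(c\lambda^2)$. The constant $C$ is far too large for practical use. Our results concern the complexity of (1), and we report no experiments.

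We state sharpness with a slack $\nu$, which accommodates noise.

**Theorem 2 (global linear convergence).** *Assume (2). Suppose that, for some $X^\star$, some $\nu\ge0$ and some $\alpha\ge2\varepsilon$,*
$$f(X)-f(X^\star)\ge\alpha\operatorname{dist}(X,X^\star)-\nu,\qquad\forall X\in\mathrm{SO}(d)^n. \tag{4}$$
*Then, from any $X^0$ and with probability at least $1-k\eta$,*
$$f(X^k)-f(X^\star)\le2\sqrt d\Big(\frac\varepsilon\alpha\Big)^k+\frac{2\varepsilon\nu}{\alpha}+2\eta,$$
$$\operatorname{dist}(X^k,X^\star)\le\frac2\alpha\Big(\sqrt d\Big(\frac\varepsilon\alpha\Big)^k+\nu+\eta\Big).$$

**Remark 2.** Sharpness is measured here in the $\ell_1$ distance, as in the local result of [15]. This is stronger than the Frobenius-distance inequality stated in [14]. Proposition 1 verifies it in a model containing that of [14] for each fixed $p$.

Without sharpness we still obtain a multiplicative guarantee.

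**Theorem 3 (approximation scheme).** *Assume (2) and $\varepsilon\le\gamma/2$, where $\gamma=1-\lambda_2$. For arbitrary measurements and any $X^0$, with probability at least $1-k\eta$,*
$$f(X^k)\le\Big(1+\frac{4\varepsilon}\gamma\Big)\min f+2^{1-k}\sqrt d+2\eta .$$

**Remark 3.** Fix $d$ and $\varepsilon'>0$. With probability $1-o(1)$, a graph drawn from $\mathcal G(n,q)$ with $q\ge2\log n/n$ has the following property. For all measurements, including those chosen after seeing the graph, Algorithm 1 reaches cost $(1+\varepsilon')\min f+O(\eta)$ in $m\operatorname{polylog}(n/\eta)$ operations, with failure probability $O(\eta\log(1/\eta))$.

The method also applies beyond (1). Call a compact metric space $(\mathcal M,\rho)$ *$(C_0,\kappa)$-coverable* if, for any ball of radius $t$ and any $\theta\in(0,1)$, we can list at most $(C_0/\theta)^\kappa$ points of $\mathcal M$, at constant cost per point, whose $\theta t$-neighborhoods cover the ball. Consider
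$$f(x)=\sum_{e=(i,j)}w_e\,\varphi_e(x_i,x_j),\qquad x\in\mathcal M^n, \tag{5}$$
where each $\varphi_e$ is $1$-Lipschitz in each argument, and $\rho$ and $\varphi_e$ can be evaluated at constant cost. Put $D(x,x')=\sum_i\mu_i\rho(x_i,x_i')$, and replace $2\sqrt d$ in Algorithm 1 by the diameter of $\mathcal M$.

**Theorem 4 (general Lipschitz losses).** *Let $\mathcal M$ be $(C_0,\kappa)$-coverable. There is $\lambda_0=\lambda_0(\varepsilon,R,C_0,\kappa)>0$ such that the following holds whenever $\operatorname{rank}_{\lambda_0}(A)\le R$. For every objective (5), an iteration of Algorithm 1 takes $O_{\varepsilon,R,\mathcal M}(m\operatorname{polylog}(n/\eta))$ operations. With probability at least $1-\eta$, it satisfies (3) with $D$ in place of $\operatorname{dist}$.*

*If moreover $f(x)-\min f\ge2\varepsilon\,D(x,\arg\min f)$ for all $x$, then with probability at least $1-k\eta$,*
$$f(x^k)-\min f\le2^{-k}\big(f(x^0)-\min f\big)+2\eta .$$

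**Remark 4.** No weak convexity is assumed. After rescaling, (5) includes truncated and geodesic losses on rotations and the common-lines loss $|X_ic_e-X_jc_e'|$. For points in a ball of fixed dimension, it includes the localization loss $\big||x_i-x_j|-y_e\big|$ and the matrix completion loss $|\langle x_i,x_j\rangle-y_e|$.

We next apply Theorem 2 to a mixture of random and adversarial outliers. Fix $X^\star$ and draw the unweighted graph $\mathcal G(n,q)$. Independently, each edge is an *inlier* with probability $p$, *adversarial* with probability $a$, and *uniform* otherwise. Uniform edges receive independent Haar-distributed measurements. An adversary who sees all of this then chooses the remaining measurements. The inlier noise level is
$$\sigma=\frac1m\sum_{\text{inliers }e=(i,j)}\|Y_e-X_i^{\star T}X_j^\star\|_F .$$

**Proposition 1 (mixed corruption).** *Fix $d$ and $p>a\ge0$, and let $nq/\log n\to\infty$. With probability $1-o(1)$, for every choice of the adversary, (4) holds with $\alpha=(p-a)/2$ and $\nu=2\sigma$, and (2) holds with $\varepsilon=(p-a)/4$ and $R=1$. On this event, with probability at least $1-k\eta$,*
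$$\operatorname{dist}(X^k,X^\star)\le\frac4{p-a}\big(2^{-k}\sqrt d+2\sigma+\eta\big).$$

**Remark 5.** The inliers may form an arbitrarily small constant fraction of the data. The condition $p>a$ is optimal. If $a\ge p$, the adversary can make each of its edges consistent with a second configuration with probability $p/a$, and uniform otherwise. The two configurations are then indistinguishable. Unlike [15], the proposition does not cover $p\to0$.

**Proposition 2 (lower bounds).** *Fix $d\ge2$. There is an absolute constant $c>0$ such that the following problems are NP-hard.*

*(a) For any fixed rational $\lambda\in(0,1)$, approximating $\min f$ within a factor $1+c\lambda$ on graphs with $\operatorname{rank}_\lambda(A)=1$.*

*(b) Approximating $\min f$ within a factor $1+n^{-1/3}$ on complete graphs with two equally weighted measurements per pair.*

**Remark 6.** For small $\lambda$, Theorem 3 gives the ratio $1+O(\sqrt\lambda)$, while (a) excludes $1+c\lambda$. We do not know the optimal exponent. For large $n$, the graphs in (b) satisfy (2) with $R=1$ and $\varepsilon=n^{-1/3}/8$. Hence a scheme with running time polynomial in $1/\varepsilon$ would solve an NP-hard problem.

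## 4. Proofs

### 4.1. Matrix weights create few large eigenvalues

The first lemma is a matrix version of the local-to-global correlation argument of [5]; see also the threshold-rank comparison in [2]. Its useful feature is that the condition $\tau^2>\lambda$ does not depend on the block size.

**Lemma 1.** *Let $A$ be symmetric and entrywise nonnegative, with $\|A\|\le1$ and at most $R$ eigenvalues above $\lambda\ge0$. Let $B$ be symmetric with $N\times N$ blocks satisfying $\|B_{ij}\|\le A_{ij}$. Then $\|B\|\le1$, and for $\tau>\sqrt\lambda$ the matrix $B$ has at most $NR/(\tau^2-\lambda)^2$ eigenvalues that are at least $\tau$.*

*Proof.* The norm bound follows from $|z^TBz|\le\sum_{i,j}A_{ij}|z_i||z_j|\le|z|^2$.

Let the $r\ge1$ columns of $V$ be orthonormal eigenvectors of $B$ with eigenvalues at least $\tau$. Write its row blocks in polar form as $V_i=W_iS_i$, where $S_i=(V_i^TV_i)^{1/2}$ and $\|W_i\|\le1$. Then $\sum_iS_i^2=I_r$ and $\operatorname{rank}S_i\le N$.

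For positive semidefinite $S,T$ and $\|U\|\le1$,
$$\operatorname{tr}(SUT)\le\|T^{1/2}S^{1/2}\|_F\,\|S^{1/2}UT^{1/2}\|_F\le\langle S,T\rangle^{1/2}\big(\|S\|_F\|T\|_F\big)^{1/2}.$$
The last step uses $\|S^{1/2}UT^{1/2}\|_F^2=\operatorname{tr}(SUTU^T)$. This is the familiar comparison between the fidelity and the affinity of two quantum states. It gives
$$\tau r\le\operatorname{tr}(V^TBV)\le\sum_{i,j}A_{ij}\langle S_i,S_j\rangle^{1/2}\big(\|S_i\|_F\|S_j\|_F\big)^{1/2}.$$
Since $\sum_{i,j}A_{ij}\|S_i\|_F\|S_j\|_F\le r$, the Cauchy–Schwarz inequality yields
$$\tau^2r\le\sum_{i,j}A_{ij}\langle S_i,S_j\rangle .$$

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues above $\lambda$, so that $A\preceq\lambda I+\Pi$. With $T_i=\sum_j\Pi_{ij}S_j$, we obtain $(\tau^2-\lambda)r\le\sum_i\langle S_i,T_i\rangle$. For any unit vector $\xi$,
$$|T_i\xi|\le\Big(\sum_j\Pi_{ij}^2\Big)^{1/2}\Big(\sum_j|S_j\xi|^2\Big)^{1/2}=\sqrt{\Pi_{ii}} .$$
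Also $\operatorname{tr}S_i\le\sqrt N\|S_i\|_F$. Therefore
$$(\tau^2-\lambda)r\le\sum_i\sqrt N\,\|S_i\|_F\sqrt{\Pi_{ii}}\le\sqrt{NrR},$$
which is the claim. ∎

### 4.2. Factoring the interactions

We work with the general objective (5). Problem (1) is the case $\mathcal M=\mathrm{SO}(d)$, $\rho(x,y)=\|x-y\|_F$ and $\varphi_e(x,y)=\|y-xY_e\|_F$.

This space is $(5d,d^2)$-coverable. Take a cubic grid of spacing $\theta t/d$ in the concentric ball of radius $2t$ in $\mathbb R^{d\times d}$. Every point of the original ball is within $\theta t/2$ of a grid point. Replacing each grid point by a nearest rotation at most doubles this distance.

Fix a center $\hat x\in\mathcal M^n$ and put $t_i(x)=\rho(x,\hat x_i)$. The *interaction* on $e=(i,j)$ is
$$b_e(x,y)=\varphi_e(x,y)-\varphi_e(x,\hat x_j)-\varphi_e(\hat x_i,y)+\varphi_e(\hat x_i,\hat x_j).$$
The Lipschitz property gives
$$|b_e(x,y)|\le2\min\{t_i(x),t_j(y)\}\le2\sqrt{t_i(x)t_j(y)}. \tag{6}$$

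**Lemma 2.** *Suppose each vertex has a list of at most $N$ points. Let $\Gamma=2$ for problem (1), and $\Gamma=2N$ in general. In $O(mN^3)$ operations one can compute vectors $v_i(x)\in\mathbb R^N$ and matrices $U_e$ such that, for all listed points,*
$$|v_i(x)|^2=t_i(x),\qquad\|U_e\|\le1,\qquad b_e(x,y)=\Gamma\,\langle v_i(x),U_ev_j(y)\rangle .$$

*Proof.* In general, let $v_i(x)$ be $\sqrt{t_i(x)}$ times the coordinate vector indexed by $x$. Set $U_e(x,y)=b_e(x,y)/\big(2N\sqrt{t_i(x)t_j(y)}\big)$, with $0/0=0$. By (6) the entries have modulus at most $1/N$, so $\|U_e\|\le1$.

For (1), Schoenberg's theorem [18] gives a map $\psi$ from $\mathbb R^{d\times d}$ to a Hilbert space with
$$|\psi(Z)-\psi(Z')|^2=\|Z-Z'\|_F. \tag{7}$$
Define the matrix $K_i(x,x')=\frac12\big(t_i(x)+t_i(x')-\|x-x'\|_F\big)$. For $e=(i,j)$, let $\Psi$ have columns $\psi(xY_e)-\psi(\hat x_iY_e)$, and let $\Psi'$ have columns $\psi(y)-\psi(\hat x_j)$.

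Right multiplication by $Y_e$ is an isometry. Hence (7) gives
$$\Psi^T\Psi=K_i,\qquad\Psi'^T\Psi'=K_j,\qquad b_e=-2\Psi^T\Psi'.$$
Thus $\Psi=WK_i^{1/2}$, where $W=\Psi(K_i^{1/2})^\dagger$ is a contraction, and similarly $\Psi'=W'K_j^{1/2}$. Take $v_i(x)$ to be column $x$ of $K_i^{1/2}$, and take
$$U_e=\tfrac12(K_i^{1/2})^\dagger\,b_e\,(K_j^{1/2})^\dagger=-W^TW'.$$
These have the required properties and are computed without evaluating $\psi$. Shorter lists are padded with zeros. ∎

### 4.3. The trust-region solver

Set
$$\theta=\frac\varepsilon{100},\qquad l_0=\Big\lceil\log_2\frac{8R}{\theta^2}\Big\rceil,\qquad N=1+(l_0+1)\big\lceil(C_0/\theta)^\kappa\big\rceil,\qquad\lambda=\Big(\frac\theta\Gamma\Big)^2,$$
with $\Gamma$ as in Lemma 2. For problem (1), $\lambda=(\varepsilon/200)^2$. None of these parameters depends on the radius.

We use three standard algorithms.

- **Low-rank approximation** [17]. Let $M$ be a symmetric $n'\times n'$ matrix and $r\le n'$. Randomized simultaneous iteration returns $P$ with $r$ orthonormal columns such that $\|M-PP^TM\|\le1.4\,\sigma_{r+1}(M)$ with probability at least $0.99$. Here $\sigma_{r+1}$ is the $(r+1)$st singular value, taken to be zero if $r=n'$. The cost is $O((\operatorname{nnz}(M)\,r+n'r^2)\log n')$.
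- **Frank–Wolfe** [10]. Consider a convex quadratic on a polytope, whose Hessian form is at most $C_f$ on all differences of feasible points. After $T\ge1$ linear minimizations, the method has error at most $2C_f/(T+2)$.
- **Linear multiple-choice knapsack** [21]. A linear function can be minimized in linear time over a product of simplices subject to one linear inequality.

**Lemma 3.** *Suppose $\operatorname{rank}_\lambda(A)\le R$. Given $\hat x$ and $s>0$, Algorithm 2 returns $x^+$ such that, with probability at least $0.98$,*
$$f(x^+)\le\min\{f(x):D(x,\hat x)\le s\}+42\,\theta s .$$

*Proof.* We specify the algorithm as we analyze it. It computes two low-rank approximations, and we assume that both succeed.

**Step 1: candidates.** Compute $P_0\in\mathbb R^{n\times R}$ with orthonormal columns and $\|A-P_0P_0^TA\|\le2\lambda$. Write the squared norm of its $i$th row as $\mu_i\beta_i$, so that $\sum_i\mu_i\beta_i=R$. Define the local scales
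$$s_i=\frac s2\Big(1+\frac{\beta_i}R\Big),\qquad\text{so that}\qquad\sum_i\mu_is_i=s .$$

For $l=0,1,\dots$, until $2^ls_i$ reaches the diameter of $\mathcal M$, list a $\theta2^ls_i$-cover of the ball of radius $2^ls_i$ around $\hat x_i$. For $l\ge1$, discard the listed points with $t_i(x)<2^{l-2}s_i$. The remaining points are the level-$l$ candidates of vertex $i$. Add $\hat x_i$ at level $0$, and treat copies of a point at different levels as distinct.

Call a candidate *near* if its level is at most $l_0$, and *far* otherwise. Each vertex has at most $N$ near candidates. Every far candidate satisfies
$$t_i(x)\ge2^{l_0-1}s_i\ge\frac{4Rs_i}{\theta^2}\ge\frac{2s\beta_i}{\theta^2}. \tag{8}$$

Every $x\in\mathcal M$ is within $\theta\max\{s_i,2t_i(x)\}$ of a candidate of vertex $i$. If $t_i(x)\le s_i$, use level $0$. If $2^{l-1}s_i<t_i(x)\le2^ls_i$ with $l\ge1$, use level $l$; the covering point was not discarded because $\theta\le1/4$.

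So if $D(x,\hat x)\le s$, there is a tuple $x'$ of candidates with $D(x,x')\le3\theta s$. Since $f$ is $2$-Lipschitz with respect to $D$,
$$D(x',\hat x)\le2s,\qquad f(x')\le f(x)+6\theta s. \tag{9}$$

**Step 2: product distributions.** Let $\pi_i$ be a probability distribution on the candidates of vertex $i$, and draw $x_i\sim\pi_i$ independently. Let $\mathcal P$ be the polytope of all $\pi=(\pi_1,\dots,\pi_n)$ with $\sum_i\mu_i\,\mathbb E\,t_i(x_i)\le2s$. It contains the point masses at $\hat x$ and $x'$. By the definition of $b_e$,
$$F(\pi):=\mathbb Ef(x)=L(\pi)+\sum_{e=(i,j)}w_e\,\mathbb E\,b_e(x_i,x_j), \tag{10}$$
where
$$L(\pi)=\sum_{e=(i,j)}w_e\,\mathbb E\big[\varphi_e(x_i,\hat x_j)+\varphi_e(\hat x_i,x_j)-\varphi_e(\hat x_i,\hat x_j)\big]$$
is affine in $\pi$.

**Step 3: far candidates barely interact.** For $\pi\in\mathcal P$, put
$$u_i=\sqrt{\mu_i}\;\mathbb E\sqrt{t_i(x_i)},\qquad h_i=\sqrt{\mu_i}\;\mathbb E\big[\sqrt{t_i(x_i)}\,\mathbf 1\{x_i\text{ far}\}\big].$$
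Jensen's inequality gives $|h|\le|u|\le\sqrt{2s}$. By (6) and independence, the interactions in (10) with at least one far candidate contribute at most $4h^TAu$ in absolute value. By (8),
$$|P_0^Th|\le\sum_i\mu_i\,\mathbb E\big[\sqrt{\beta_it_i(x_i)}\,\mathbf 1\{x_i\text{ far}\}\big]\le\frac\theta{\sqrt{2s}}\sum_i\mu_i\,\mathbb E\,t_i(x_i)\le\theta\sqrt{2s}.$$
Consequently,
$$4h^TAu\le4\big(|P_0^Th|\,|u|+2\lambda|h|\,|u|\big)\le(8\theta+16\lambda)s\le9\theta s. \tag{11}$$

**Step 4: near interactions have low rank.** Apply Lemma 2 to the near candidates, and put
$$z_i=\sqrt{\mu_i}\;\mathbb E\big[v_i(x_i)\,\mathbf 1\{x_i\text{ near}\}\big].$$
The vector $z\in\mathbb R^{nN}$ is linear in $\pi$, and $|z|^2\le2s$ on $\mathcal P$. By independence, the remaining interactions in (10) equal $\Gamma z^TBz$, where
$$B_{ij}=\frac1{2\sqrt{\mu_i\mu_j}}\Big(\sum_{e=(i,j)}w_eU_e+\sum_{e=(j,i)}w_eU_e^T\Big).$$

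The matrix $B$ is symmetric and $\|B_{ij}\|\le A_{ij}$. Let $r=\min\{nN,\lceil2NR/\lambda^2\rceil\}$. Lemma 1, applied to $B$ and $-B$ with $\tau=\sqrt{2\lambda}$, gives $\sigma_{r+1}(B)\le\sqrt{2\lambda}$.

Compute $P$ with $r$ orthonormal columns and $\|B-PP^TB\|\le2\sqrt\lambda$. By symmetry of $B$, we have $\|B-PP^TBPP^T\|\le4\sqrt\lambda$. Put $H=P^TBP$ and $y=P^Tz$, and define the model
$$g(\pi)=L(\pi)+\Gamma\,y^THy .$$
The low-rank approximation introduces an error of at most $\Gamma\cdot4\sqrt\lambda\cdot2s=8\theta s$. Together with (11), this gives
$$|F(\pi)-g(\pi)|\le17\theta s,\qquad\forall\pi\in\mathcal P. \tag{12}$$

**Step 5: minimizing the model.** We use subspace enumeration, as in [12]. For $c\in\mathbb R^r$, the function
$$g_c(\pi)=g(\pi)+\Gamma|y-c|^2$$
is convex in $\pi$, because $H+I\succeq0$. Let $c$ range over the points of $[-\sqrt{2s},\sqrt{2s}]^r$ whose coordinates are multiples of $\sqrt{\theta s/(\Gamma r)}$. There are at most $(1+\sqrt{8\Gamma r/\theta})^r$ such points. Since $|y|\le\sqrt{2s}$, one of them satisfies $\min_{\mathcal P}g_c\le\min_{\mathcal P}g+\theta s$.

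On differences of feasible points, the Hessian form of $g_c$ is at most $4\Gamma\cdot8s$. So $\lceil64\Gamma/\theta\rceil$ Frank–Wolfe steps minimize $g_c$ to accuracy $\theta s$. Each step is a linear multiple-choice knapsack problem.

Run this for every $c$, and let $\tilde\pi$ be the output with the smallest value of $g$. Since $g\le g_c$,
$$g(\tilde\pi)\le\min_{\mathcal P}g+2\theta s. \tag{13}$$

**Step 6: rounding.** The function $F$ is affine in each $\pi_i$. Starting from $\tilde\pi$, replace the distributions one at a time by the point mass that minimizes $F$. The result $x^+$ need not lie in the trust region, but it satisfies $f(x^+)\le F(\tilde\pi)$. By (12), (13) and (9), for every $x$ with $D(x,\hat x)\le s$,
$$f(x^+)\le\min_{\mathcal P}F+36\theta s\le f(x')+36\theta s\le f(x)+42\theta s. \qquad∎$$

### 4.4. Proofs of the theorems

*Proof of Theorem 1.* Let $X$ minimize $f(\cdot)+\varepsilon D(\cdot,X^k)$. Let $s$ be the smallest radius tried that is at least $D(X,X^k)$, so that $s\le\max\{\eta,2D(X,X^k)\}$. With probability at least $1-\eta$, one of the runs at this radius succeeds. Lemma 3 then gives
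$$f(X^{k+1})\le f(X)+0.42\,\varepsilon s\le f(X)+\varepsilon D(X,X^k)+\eta .$$
By the choice of $X$, the same bound holds with any other point in its place. Invariance of $f$ under global rotations gives (3).

For the cost, each vertex has $M=O_d(N\log(2/\eta))$ candidates. Forming $L$ and rounding take $O_d(mM^2)$ operations. Forming $B$, $P_0$ and $P$ takes $m\operatorname{poly}(N,R,r)\log n$. Each Frank–Wolfe step takes $nM\operatorname{poly}(N,r)$.

We have $r\le R\log(2R)\,(2/\varepsilon)^{O_d(1)}$, and the grid in Step 5 has $\exp(O(r\log(2r/\theta)))$ points. An iteration makes $O_d(\log^2(2/\eta))$ calls to Algorithm 2. This proves the stated bound. ∎

*Proof of Theorem 2.* Put $E_k=f(X^k)-f(X^\star)$. Taking $X=X^\star$ in (3) and using (4) gives
$$E_{k+1}\le\varepsilon\operatorname{dist}(X^k,X^\star)+\eta\le\frac\varepsilon\alpha(E_k+\nu)+\eta .$$
Since $E_0\le2\sqrt d$ and $\varepsilon/\alpha\le1/2$, iterating proves the first bound. The second follows from $\alpha\operatorname{dist}(X^k,X^\star)\le E_k+\nu$. A union bound over the iterations gives the probability. ∎

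*Proof of Theorem 3.* Let $X^\star$ be a minimizer of $f$. For any $X$, put $Z_i=X_iX_i^{\star T}$ and
$$\delta_{ij}:=\|Z_i-Z_j\|_F=\|X_i^TX_j-X_i^{\star T}X_j^\star\|_F. \tag{14}$$
Choosing the global rotation $Q=Z_j$ with probability $\mu_j$ shows that $\operatorname{dist}(X,X^\star)\le\sum_{i,j}\mu_i\mu_j\delta_{ij}$.

By (7), $\delta_{ij}$ is a squared Hilbert distance. The spectral Poincaré inequality and then the triangle inequality give
$$\gamma\sum_{i,j}\mu_i\mu_j\delta_{ij}\le\sum_{e=(i,j)}w_e\delta_{ij}\le f(X)+f(X^\star).$$
Thus (4) holds with $\alpha=\gamma$ and $\nu=2\min f$. Apply Theorem 2. ∎

*Proof of Theorem 4.* Take $\lambda_0=(\theta/(2N))^2$, which depends only on $\varepsilon,R,C_0,\kappa$. Lemma 3 applies with $\Gamma=2N$. The proof of Theorem 1, without its use of global rotations, gives the descent inequality and the cost. Comparing with a minimizer nearest to $x^k$ gives
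$$f(x^{k+1})-\min f\le\tfrac12\big(f(x^k)-\min f\big)+\eta .$$
Iterating completes the proof. ∎

### 4.5. Proof of Proposition 1

Condition (2) follows from [9], and the final bound follows from Theorem 2. It remains to prove (4). All estimates below hold with probability $1-o(1)$, uniformly in $X$. We use the scalar and matrix Bernstein inequalities [19].

We have $m=(1+o(1))q\binom n2$ and $\mu_i=(1+o(1))/n$ for all $i$. Define $\delta_{ij}$ by (14), with $X^\star$ now the ground truth, and let $\bar\delta$ be its average over pairs $i<j$. As in the proof of Theorem 3, we may rotate $X$ globally so that $t_i=\|X_i-X_i^\star\|_F$ satisfies $\frac1n\sum_it_i\le\bar\delta$. In particular, $\operatorname{dist}(X,X^\star)\le(1+o(1))\bar\delta$.

Suppose a set $S$ contains each pair independently with probability $\omega q$, where $\omega\in[0,1]$ is fixed. Its graph Laplacian differs from its mean by $O(\sqrt{nq\log n})=o(nq)$ in operator norm. Since $\delta_{ij}$ is a squared Hilbert distance,
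$$\frac1m\sum_{\{i,j\}\in S}\delta_{ij}=(\omega+o(1))\,\bar\delta. \tag{15}$$

**Inliers and adversarial edges.** When $X^\star$ is replaced by $X$, an inlier residual changes by at least $\delta_{ij}-2\|Y_e-X_i^{\star T}X_j^\star\|_F$. An adversarial residual changes by at least $-\delta_{ij}$. By (15), these edges contribute at least $(p-a-o(1))\bar\delta-2\sigma$ to $f(X)-f(X^\star)$.

**Uniform edges: the singular part.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. For a constant $r_0>0$, split the norm as
$$\|Z\|_F=G(Z)+G_0(Z),\qquad G(Z)=\|Z\|_F\,\chi(\|Z\|_F/r_0).$$
The function $G$ is smooth. The remainder $G_0$ is nonnegative and vanishes when $\|Z\|_F\ge r_0$. It is $C_1$-Lipschitz in $\|Z\|_F$, with $C_1$ independent of $r_0$.

A $G_0$ term can therefore decrease only if $\|Y_e-X_i^{\star T}X_j^\star\|_F<r_0$, and then by at most $C_1\delta_{ij}$. Choose $r_0$ so that a ball of radius $r_0$ has Haar measure at most $(p-a)/(4C_1)$. By (15), the $G_0$ terms contribute at least $-((p-a)/4+o(1))\bar\delta$.

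**Uniform edges: the smooth part.** Multiply $(Z,Z')\mapsto G(Z'-ZY)$ by a fixed smooth cutoff that equals $1$ on $[-1,1]^{2d^2}$ and is supported in $(-\pi,\pi)^{2d^2}$. Its Fourier series gives, on rotations,
$$G(X_j-X_iY)=\sum_{\xi,\zeta\in\mathbb Z^{d\times d}}c_{\xi\zeta}(Y)\,e^{\mathrm i\langle\xi,X_i\rangle}e^{\mathrm i\langle\zeta,X_j\rangle},$$
where $\bar c_{\xi\zeta}=\sup_Y|c_{\xi\zeta}(Y)|$ decays faster than any polynomial. The Haar mean over $Y$ of the left side does not depend on $X_i$ or $X_j$. So when comparing $X$ with $X^\star$, we may replace $c_{\xi\zeta}$ by $c_{\xi\zeta}-\mathbb Ec_{\xi\zeta}$.

Orient the edges so that $i<j$, and fix $(\xi,\zeta)$. Let $W_{ij}$ be the centered coefficient if $(i,j)$ is a uniform edge, and $0$ otherwise. These entries are independent and centered, have modulus at most $2\bar c_{\xi\zeta}$, and have variance at most $q\bar c_{\xi\zeta}^2$.

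Put $x_i=e^{\mathrm i\langle\xi,X_i\rangle}$ and $y_i=e^{\mathrm i\langle\zeta,X_i\rangle}$, and define $x^\star,y^\star$ likewise from $X^\star$. Then
$$x^TWy-x^{\star T}Wy^\star=(x-x^\star)^TWy^\star+x^{\star T}W(y-y^\star)+(x-x^\star)^TW(y-y^\star).$$
We have $|x_i-x_i^\star|\le|\xi|t_i$, $|y_i-y_i^\star|\le|\zeta|t_i$ and $t_i\le2\sqrt d$. Hence this expression has modulus at most
$$2\sqrt d\,(1+|\xi|+|\zeta|)^2\big(\|Wy^\star\|_\infty+\|W^Tx^\star\|_\infty+\|W\|\big)\sum_it_i .$$

By Bernstein's inequalities, the sum of the three norms has expectation $O(\bar c_{\xi\zeta}\sqrt{nq\log n})$. Summing over $(\xi,\zeta)$ bounds the total change of the $G$ terms by $\Xi\sum_it_i$, where $\Xi$ does not depend on $X$ and $\mathbb E\,\Xi=O(\sqrt{nq\log n})$. Markov's inequality gives $\Xi=o(nq)$. After division by $m$, the contribution is $o(1)\bar\delta$.

Adding the three contributions gives
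$$f(X)-f(X^\star)\ge\big(\tfrac34(p-a)-o(1)\big)\bar\delta-2\sigma\ge\tfrac12(p-a)\operatorname{dist}(X,X^\star)-2\sigma. \qquad∎$$

### 4.6. Proof of Proposition 2

Let $J=\operatorname{diag}(-1,-1,1,\dots,1)$, and suppose that all measurements lie in $\{I,J\}$. Read $I$ as requiring equal signs at the endpoints of an edge, and $J$ as requiring opposite signs. We claim that
$$\min f=2\sqrt2\cdot(\text{minimum weight violated by a sign assignment}). \tag{16}$$

Taking $X_i\in\{I,J\}$ proves "$\le$". For the converse, let $u_i\in\mathbb R^{2d}$ be the unit vector formed by the first two columns of $X_i/\sqrt2$. The residual on $(i,j)$ is at least $\sqrt2\,|u_j\mp u_i|$, with the minus sign for $I$ and the plus sign for $J$. Random hyperplane rounding [7] violates this edge with probability $\angle(u_j,\pm u_i)/\pi\le|u_j\mp u_i|/2$. This proves (16).

(a) Max-Cut is APX-hard on cubic graphs [1]. So for some $c_0>0$, it is NP-hard to estimate the minimum fraction $\phi$ of uncut edges within additive error $c_0$.

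Give the edges of a cubic graph the measurement $J$ and equal weights totalling $\lambda/2$. Add two edges on every pair of vertices, with measurements $I$ and $J$, and give these equal weights totalling $1-\lambda/2$. The nontrivial eigenvalues have modulus at most $\lambda/2+1/(n-1)$, which is at most $\lambda$ for large $n$.

Every sign assignment violates exactly half of the added weight. By (16),
$$\min f=2\sqrt2\Big(\frac12-\frac\lambda4+\frac{\lambda\phi}2\Big).$$
An approximation within a factor $1+c_0\lambda/2$ therefore determines $\phi$ within $c_0$.

(b) Take a Max-Cut instance on $n_0\ge2$ vertices and replace each vertex by $T=n_0^6$ copies, so that $n=n_0^7$. Put the measurements $J,J$ on a pair of copies if their originals are adjacent, and $I,J$ on every other pair.

The violated weight is multilinear in the fractions of positive copies of the original vertices. It is therefore minimized when all copies of each vertex agree. By (16), $\min f$ is a known affine function of the minimum number of uncut edges, with slope
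$$\frac{4\sqrt2\,T^2}{n(n-1)}\ge\frac{4\sqrt2}{n_0^2}.$$
Since $\min f\le2\sqrt2$ and $n^{-1/3}<n_0^{-2}$, an approximation within a factor $1+n^{-1/3}$ determines that number exactly. ∎
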